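# Coherent and positive semidefinite correlation estimators lose the sparse rate at three microbial ecosystems

Claude

*Autonomous unpublished manuscript*

Microbiome studies often sample several ecosystems, such as body sites or time points, in the same subjects. It is natural to ask that a correlation estimator always return a positive semidefinite matrix. It is also natural to ask that it be coherent, so that adding an ecosystem leaves earlier estimates unchanged. Here we determine the cost of asking for both. We consider $n$ Gaussian samples with unit variances from $K$ ecosystems of $p\ge3$ taxa. The correlation matrix is well conditioned, has boundedly many nonzero entries per row, and has at most $q$ nonzero off-diagonal entries, where $2\le q\le Kp$. Either requirement alone permits squared Frobenius risk $O(q\log(Kp)/n)$. Under both, with $K\ge3$ and known sampling fractions, the minimax risk has order $\min\{q,\ qK^2p/n,\ K^2p^2/n\}$. Uniform consistency is therefore impossible when $p\ge n$, even if only one pair of taxa is correlated. If the sampling fractions are unknown, $q\ge2p$, and a taxon may have three partners, an error of order $q/p$ persists at every sample size. We also characterize, for a sufficiently small eigenvalue bound, the partial forms of coherence that retain the sparse rate.

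---

Lin, Eggesbø and Peddada [1] introduced SECOM to estimate sparse correlations within and between microbial ecosystems. Three properties appear in their treatment of linear correlation.

The first is accuracy. Their Theorem 3 states a squared Frobenius error of order $q\log d/n$ for $d$ taxa. The second is validity: their program (11) constrains the estimate to be a correlation matrix. The third is coherence. Their Remark 6 argues that estimates for a body site should be the same whether or not another site is analysed with it. In a study with three ecosystems, such as their infant study with three time points, the same principle extends to the correlations between any two of them.

Program (11) couples all ecosystems. For computation, the authors replace it with soft thresholding, their equation (12). At a fixed threshold this rule is coherent, but it need not be valid. One might hope that a better estimator has all three properties.

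A toy example shows the difficulty. Take a bipartite Ramanujan graph of degree three with $M$ vertices on each side. Place one taxon for each left vertex in the first ecosystem, one for each right vertex in the second, and one for each edge in the third. Give each edge correlation $\sqrt{41/240}\approx0.41$ with its endpoints, and give every left–right pair correlation $1/(40M)$. This is a correlation matrix. If the tiny left–right correlations are replaced by zeros, it has a negative eigenvalue. For large $M$, data from the first two ecosystems look like noise, and a coherent estimator must decide whether to discard that noise without seeing the third.

In this work we show that no estimator avoids the difficulty, and we find the resulting minimax rate. The lower bound allows each between-ecosystem block to be an arbitrary function of all the data from its two ecosystems. Formal statements are in the Methods section, and complete proofs are in the Supplementary Methods.

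## Results

All results concern the Gaussian model and the sparse class of Assumption 1, with $d=Kp$. Unless otherwise stated, risk means expected squared Frobenius error.

### Three or more ecosystems

For $K\ge3$ and known sampling fractions, the best valid and coherent estimator has worst-case risk of order

$$\Gamma=\min\Big\{q,\ \frac{qK^2p}{n},\ \frac{d^2}{n}\Big\}\tag{1}$$

(Theorem 1). The first term is attained by reporting the identity matrix, and the last by reporting a normalized sample covariance matrix. The middle term is attained by partial thresholding followed by shrinkage.

Sparsity therefore improves the order of the risk over the first two estimators only when both $q\ll p$ and $n\gg K^2p$. In particular, if $p\ge n$, no valid and coherent estimator improves by more than a constant factor on ignoring the data.

Under squared spectral loss the rate is $\min\{1,d/n\}$, even for one correlated pair. If $q\gg p$ and $q\gg d^2/n$, the unthresholded estimator is asymptotically minimax in Frobenius risk, including the leading constant (Corollary 1).

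### Unknown sampling fractions

Rate (1) remains exact for compositional data when $n\le Kp^2$. Beyond that range a second obstruction appears. If $q\ge2p$ and each taxon may have three partners, the minimax risk for every $n$ has order

$$\min\{q,\ d^2/n\}+q/p$$

(Theorem 2). The last term does not reflect a failure of identification. The same matrices are estimated consistently once either validity or coherence is dropped.

### Partial coherence

An investigator may require agreement only with a specified family of sub-studies. The sparse rate is attainable if this family has no cycle in the sense of Definition 2. Otherwise the risk is at least of order $\min(q,p)\min(1,p/n)$, where the constant and the permitted eigenvalue bound depend on the cycle length (Theorem 3).

The families without a cycle include all single ecosystems, which is the case discussed in Remark 6 of ref. 1. They also include all windows of consecutive time points, and every family when $K=2$. For three time points, agreement with the analyses of times $\{1,2\}$ and $\{2,3\}$ retains the sparse rate. Requiring agreement with $\{1,3\}$ as well loses it.

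## Discussion

These results limit how far Theorem 3 of ref. 1 can be strengthened. Its rate can be combined with validity and within-site coherence. With three ecosystems, it cannot be combined with validity and full coherence by any method.

Validity is required here on every data set, as it is in program (11). This matters, because thresholding is valid with high probability when the truth is in our sparse class and $n\gg\log d$. The lower bound arises from the need to remain valid on other data too.

There are several limitations. The lower bounds extend to any model containing our Gaussian class, but the upper bounds are proved only for that class. The constants are not optimized, so we draw no conclusion about a particular data set. For compositional data outside the ranges of Theorems 1 and 2, our upper and lower bounds may differ by the term $q/p$. We do not treat distance correlation.

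## Methods

### Description of some existing results

Rates for sparse covariance estimation were established in refs. 2 and 3, and extended to compositions in ref. 4. Positive definiteness can be imposed without losing the sparse rate [5, 6], by optimizing over the whole matrix. Errors caused by concatenating separately normalized compositions are studied in ref. 7.

The closest negative results concern a single function applied entrywise to a matrix. Schoenberg [8] characterized the functions that preserve correlation matrices of a given rank. Guillot and Rajaratnam [9] showed that thresholding generally destroys positivity, and Damase and Pascoe [10] bounded the signal retained by positive definite thresholding functions. Those results do not cover arbitrary estimators of large blocks with only three groups of variables. We know of no earlier minimax lower bound under coherence.

Our proofs use several established ideas. The role of cycles in gluing marginals goes back to Vorob'ev [11], and to ref. 12 for positive definite matrices. Angle inequalities for cycles appear in ref. 13. Lemma 3 is a constrained risk inequality in the spirit of ref. 14, combined with a Gaussian mixture calculation of the kind used in ref. 15.

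### Model set-up

For subject $i$ and taxon $j$ in ecosystem $A$, the log observed abundance is

$$o_{ij}=s_{iA}+c_j+y_{ij}.$$

Here $s_{iA}$ is the log sampling fraction, $c_j$ is a taxon effect, and $y_1,\dots,y_n$ are independent $N(0,R)$ vectors. There are no missing values.

In the **absolute scheme** we observe $y_i$, and we put $P=I$. In the **compositional scheme** we observe $Py_i$, where $P$ subtracts the mean within each ecosystem. This is the part of the data unaffected by the sampling fractions. We take the $c_j$ as known, since removing them by orthogonal contrasts between subjects only replaces $n$ by $n-1$.

**Assumption 1.** The matrix $R$ belongs to the class $\mathcal R(q)$ of correlation matrices satisfying $R\succeq\epsilon I$ and having at most $q$ nonzero off-diagonal entries, with at most $\Delta$ in any row. The constants $\Delta\ge1$ and $0<\epsilon\le1/25$ are fixed, $2\le q\le d$, and $p\ge3$. In the compositional scheme, $p\ge12(\Delta+1)$.

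The last condition is used only for upper bounds. Constants $c,C$ and those implicit in $\asymp$ depend only on $\Delta$ and $\epsilon$, unless a subscript indicates otherwise. We write $\|\cdot\|$ for the spectral norm.

**Definition 1.** An estimator $\hat R$ is *valid* if it is positive semidefinite with unit diagonal on every data set. Given a family $\mathcal F$ of sets of ecosystems, it is *$\mathcal F$-coherent* if its principal submatrix on each $F\in\mathcal F$ depends only on the data from $F$. It is *coherent* if this holds for every set $F$.

Write

$$\mathfrak M=\inf_{\hat R\text{ valid and coherent}}\ \sup_{R\in\mathcal R(q)}E_R\|\hat R-R\|_F^2 ,$$

and define $\mathfrak M_{\mathcal F}$ in the same way with $\mathcal F$-coherence.

**Remark 1.** Randomization does not help, because averaging over a random seed preserves both requirements and cannot increase risk. Lower bounds for the absolute scheme also hold for the compositional scheme, because $P$ acts within ecosystems.

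### Estimation under full coherence

**Theorem 1.** Suppose Assumption 1 holds and $K\ge3$.

(a) In the absolute scheme, $\mathfrak M\asymp\Gamma$.

(b) In the compositional scheme, $c\Gamma\le\mathfrak M\le C(\Gamma+q/p)$. In particular, $\mathfrak M\asymp\Gamma$ if $n\le Kp^2$.

**Corollary 1.** In the setting of Theorem 1(a), the following hold.

(a) Under the loss $\|\hat R-R\|^2$, the minimax risk of valid and coherent estimators has order $\min\{1,d/n\}$.

(b) If $q/p\to\infty$ and $nq/d^2\to\infty$, then $\mathfrak M=(1+o(1))d^2/n$.

**Remark 2.** An estimator whose $(i,j)$ entry uses only variables $i$ and $j$ is coherent for every grouping of the variables. Taking $p=3$ shows that every valid estimator of this kind has worst-case risk at least $c\min\{q,d^2/n\}$, for $d\ge9$ divisible by three.

**Theorem 2.** Suppose Assumption 1 holds, $K\ge3$, $\Delta\ge3$ and $q\ge2p$. In the compositional scheme, for every $n$,

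$$\mathfrak M\asymp\min\{q,\ d^2/n\}+q/p.$$

### Estimation under partial coherence

**Definition 2.** A *cycle* of length $L\ge3$ in $\mathcal F$ consists of distinct ecosystems $A_1,\dots,A_L$ and sets $F_1,\dots,F_L\in\mathcal F$ such that

$$F_j\cap\{A_1,\dots,A_L\}=\{A_j,A_{j+1}\},\qquad A_{L+1}=A_1.$$

Families without a cycle are known as β-acyclic, or totally balanced, hypergraphs [16, 17]. Time windows have no cycle. Indeed, of the two windows joining the earliest time in a cycle to its neighbours, one would contain both neighbours.

**Theorem 3.** Suppose Assumption 1 holds, in either scheme.

(a) If $\mathcal F$ has no cycle, then $\mathfrak M_{\mathcal F}\le Cq\min\{1,\log d/n\}$.

(b) For each $L\ge3$ there are $c_L,\epsilon_L>0$ with the following property. If $\mathcal F$ has a cycle of length $L$ and $\epsilon\le\epsilon_L$, then

$$\mathfrak M_{\mathcal F}\ge c_L\min\{q,p\}\min\{1,p/n\}.$$

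For fixed $K$, Theorem 1 shows that (b) is sharp in the absolute scheme, and in the compositional scheme when $n\le Kp^2$.

## Supplementary Methods

The lower bounds have three steps. Accuracy on sparse matrices forces accuracy on certain denser blocks. The toy example then forces the estimator to respond to very weak correlations. Finally, such a response forces variance under independence.

Throughout, $h=\lfloor p/3\rfloor\ge p/5$.

### Symmetrization

We work first in the absolute scheme, and treat two situations together. Under full coherence, call every pair of ecosystems *linked*. On a ring of $L$ ecosystems, call consecutive pairs linked, and require coherence only for single ecosystems and linked pairs.

Consider the finite group generated by sign changes of taxa, permutations within ecosystems, and permutations of ecosystems that preserve linked pairs. Replace $\hat R(y)$ by the group average of $g^{\mathsf T}\hat R(gy)g$. This preserves validity and coherence. By Jensen's inequality, it does not increase the maximum risk under either loss. We may therefore assume that $\hat R$ is equivariant.

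Let $Q$ be any correlation matrix whose within-ecosystem blocks are identities. It may be singular or lie outside $\mathcal R(q)$. Put $G=E_Q\hat R$.

**Lemma 1.**

(i) $G$ is a correlation matrix. If $Qx=0$, then $x^{\mathsf T}(G-Q)x\ge0$.

(ii) The within-ecosystem blocks of $G$ are identities.

(iii) For a linked pair $A,B$, the block $G_{AB}$ depends only on $Q_{AB}$. It vanishes between different connected components of the bipartite support graph of $Q_{AB}$.

*Proof.* Correlation matrices form a convex set, which gives (i). For (ii), changing the sign of one taxon preserves the law of its ecosystem and negates the estimates between that taxon and the others. For (iii), use coherence and change the signs of an entire component. ∎

We use three kinds of block for a linked pair. By equivariance, the quantities defined below do not depend on the choice of pair or taxa.

- For a **zero block**, let $v$ be the second moment of an estimated entry.
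- A **star block** $\mathsf S(t,m,r)$ has $t$ disjoint stars, each with its centre in one ecosystem and $m$ leaves in the other. Every centre–leaf correlation is $r$. Let $\mu(t,m,r)$ be the mean estimate of such a correlation. All other entries of the block have mean zero.
- A **flat block** has correlation $\rho$ between each of $h$ taxa in one ecosystem and each of $h$ taxa in the other, and zeros elsewhere. Let $\omega(\rho)$ be the mean estimate of one of these correlations.

We also need an angle inequality. Suppose unit vectors $g_0,\dots,g_N$ satisfy $\langle g_{j-1},g_j\rangle\ge\cos\phi_j-\eta$, where $\eta\ge0$, $0<\phi_j\le\pi/2$ and $\sum_j\phi_j\le\pi$. Then

$$\langle g_0,g_N\rangle\ge\cos\Big(\sum_j\phi_j\Big)-3\eta\sum_j\frac1{\sin\phi_j}.\tag{2}$$

To see this, note that for $\phi\le\pi/2$ and $\phi\le\psi\le\pi$,

$$\cos\phi-\cos\psi=2\sin\tfrac{\psi+\phi}2\,\sin\tfrac{\psi-\phi}2\ge\tfrac{\sqrt2}{\pi}(\psi-\phi)\sin\phi .$$

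The $j$th angle is thus at most $\phi_j+3\eta/\sin\phi_j$, and the spherical triangle inequality gives (2).

### Accuracy extends beyond the sparse class

**Lemma 2.** Suppose $L\ge3$ ecosystems are linked in a ring. Let $1\le t\le h$, $m\in\{1,2,3\}$ and $0<r<m^{-1/2}$. Put

$$\zeta=\sqrt{1+(m^2+m+1)r^2},\quad r_1=\frac{(m+1)r}{\zeta},\quad r_2=\frac{1+r^2}{\zeta},\quad\phi=\frac{\arccos r_2}{L-2}.$$

Then $r_1,r_2\in(0,1)$. If $\eta\ge0$ and $\mu(t,1,b)\ge b-\eta$ for $b=r_1$ and $b=\cos\phi$, then

$$\mu(h,m,r)\ge r-\zeta\Big(m+\frac{3(L-2)}{r\sin\phi}\Big)\eta .$$

*Proof.* The inequalities $r_1,r_2<1$ follow from $mr^2<1$. Put the centres of $h$ independent stars in $A_1$ and their leaves in $A_L$. For a star with centre $u$ and leaves $\ell_1,\dots,\ell_m$, write

$$u=r(\ell_1+\dots+\ell_m)+\sqrt{1-mr^2}\,\xi ,$$

where $\ell_1,\dots,\ell_m,\xi$ are independent standard normal variables. Define

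$$z=\frac{u+mr\ell_1-r(\ell_2+\dots+\ell_m)}{\zeta}=\frac{(m+1)r\ell_1+\sqrt{1-mr^2}\,\xi}{\zeta}.\tag{3}$$

This variable has variance one. Its correlation is $r_1$ with $\ell_1$, zero with the other leaves, and $r_2$ with $u$.

For $t$ of the stars, divide the great-circle arc from $u$ to $z$ in $L^2$ into $L-2$ equal parts. Place the successive division points, ending with $z$, in $A_2,\dots,A_{L-1}$. Let all unused taxa be independent, and call the resulting correlation matrix $Q$.

Its within-ecosystem blocks are identities. The consecutive blocks from $A_1$ to $A_{L-1}$ are $\mathsf S(t,1,\cos\phi)$. The next block is $\mathsf S(t,1,r_1)$, and the block closing the ring is $\mathsf S(h,m,r)$. Applying (2) to a Gram representation of $G$ gives

$$G_{uz}\ge r_2-3(L-2)\eta/\sin\phi .$$

Relation (3) supplies a null vector of $Q$, with coefficients $1,mr,-r,\dots,-r,-\zeta$ on $u,\ell_1,\ell_2,\dots,\ell_m,z$. By Lemma 1,

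$$r\{\mu(h,m,r)-r\}-mr\zeta\{\mu(t,1,r_1)-r_1\}-\zeta(G_{uz}-r_2)\ge0 .$$

Substituting the two lower bounds proves the claim. ∎

### Responding to weak correlations forces variance

**Lemma 3.** If $0<\rho h\le1/2$ and $\beta=n\rho^2h\le1/16$, then

$$\omega(\rho)^2\le(1+C\beta)\,nv\rho^2 .$$

*Proof.* For $\sigma,\tau\in\{\pm1\}^h$, let $\mathcal L_{\sigma\tau}$ be the likelihood ratio of $n$ samples with cross block $\rho\sigma\tau^{\mathsf T}$ against a zero block. Let $\Psi_{ij}$ be the average of $\sigma_i\tau_j\mathcal L_{\sigma\tau}$ over all signs. Equivariance gives $\omega(\rho)=E_0(\hat R_{ij}\Psi_{ij})$, so $\omega(\rho)^2\le vE_0\Psi_{ij}^2$.

For covariance matrices $I+X$ and $I+X'$ with $\|X\|,\|X'\|<1$, Gaussian integration shows that the inner product of the one-sample likelihood ratios is $\det(I-XX')^{-1/2}$. Hence

$$E_0\mathcal L_{\sigma\tau}\mathcal L_{\sigma'\tau'}=(1-\rho^2W)^{-n},\qquad W=\langle\sigma,\sigma'\rangle\langle\tau,\tau'\rangle .$$

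Averaging over independent signs and over $i,j$ gives

$$E_0\Psi_{ij}^2=h^{-2}E\{W(1-\rho^2W)^{-n}\}.$$

The variable $W$ is symmetric, and $\rho^2|W|\le1/2$. For $0\le x\le1/2$,

$$\tfrac12\{(1-x)^{-n}-(1+x)^{-n}\}\le nx(1-x)^{-n-1}\le nxe^{4nx}.$$

With $Z=|W|/h$, we obtain $E_0\Psi_{ij}^2\le n\rho^2E(Z^2e^{4\beta Z})$.

Now $EZ^2=1$. Even moments of Rademacher sums are at most the corresponding Gaussian moments, so $EZ^j\le(EZ^{2j})^{1/2}\le(2j-1)!!\le2^jj!$. Therefore

$$E(Z^2e^{4\beta Z})\le1+4\sum_{j\ge1}(j+1)(j+2)(8\beta)^j\le1+C\beta .\qquad∎$$

### The expander example

We use a theorem of Hall, Puder and Sawin [18]. Every finite connected bipartite 3-regular multigraph has, for every positive integer $j$, a $j$-fold covering whose new adjacency eigenvalues have absolute value at most $2\sqrt2$.

Start with two vertices joined by three edges. Take such a $k$-fold covering, called the base graph, and then such an $h$-fold covering of the base graph. The final graph has $M=kh$ vertices on each side. Its eigenvalues $\pm3$ are simple, and all others have absolute value at most $2\sqrt2$.

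Assign a taxon to each vertex and each edge of the final graph. The $k$ left fibres go in ecosystems $A_1,\dots,A_k$, and the $k$ right fibres go in $B_1,\dots,B_k$. The $3h$ edges meeting the fibre in $A_i$ go in an ecosystem $D_i$.

For $0<\theta\le1/40$, put $r=\sqrt{(1+\theta)/6}$. Let $H$ have unit diagonal, entry $r$ for each incident vertex–edge pair, and zeros elsewhere. Obtain $Q$ from $H$ by giving every left–right pair of vertices the entry $\rho=\theta/M$. Let $x$ equal $1$ on vertices, $-2r$ on edges, and zero on unused taxa.

**Lemma 4.** $Q$ is a correlation matrix, $Qx=0$, and $x^{\mathsf T}Hx=-2M\theta$.

*Proof.* Write $J$ for an all-ones matrix. Eliminating the edge taxa leaves, on the vertex taxa, the Schur complement

$$I-r^2(3I+\mathrm{Adj})+\frac\theta M\begin{pmatrix}0&J\\J&0\end{pmatrix}.$$

Its eigenvalue on $(\mathbf1,\mathbf1)$ is $1-6r^2+\theta=0$, and on $(\mathbf1,-\mathbf1)$ it is $1-\theta$. All other eigenvalues are at least $1-(41/240)(3+2\sqrt2)>0$.

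The vertex coordinates of $Qx$ are $1+\theta-6r^2=0$, and its edge coordinates are $2r-2r=0$. Finally, $x^{\mathsf T}(Q-H)x=2M\theta$. ∎

Each block $(A_i,B_j)$ of $Q$ is flat, and each block $(A_i,D_i)$ is $\mathsf S(h,3,r)$. If the base graph has $m\ge1$ edges between left vertex $i$ and right vertex $j$, then $(B_j,D_i)$ is $\mathsf S(h,m,r)$. All other between-ecosystem blocks are zero.

### Lower bounds in Theorem 1 and Corollary 1

Let $\mathcal E$ be the maximum Frobenius risk of an equivariant, valid and coherent estimator. Put

$$k=\lfloor K/3\rfloor,\qquad t=\min\{\lfloor q/2\rfloor,h\},\qquad\eta=\sup_{0\le b\le1-\epsilon}|\mu(t,1,b)-b|.$$

Place $\mathsf S(t,1,b)$ on $a=\min\{\lfloor K/2\rfloor,\lfloor q/(2t)\rfloor\}$ disjoint pairs of ecosystems. The resulting matrix belongs to $\mathcal R(q)$.

We have $2ta\ge q/8$. Indeed, if $a=\lfloor q/(2t)\rfloor$, then $2ta\ge q/2$. Otherwise $q\ge4t$, so $t=h$ and $2ta\ge2(p/5)(K/3)\ge q/8$. Bounding the risk below by squared bias at this matrix, and by the between-ecosystem errors at $I$, gives

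$$\mathcal E\ge q\eta^2/8,\qquad\mathcal E\ge d(d-p)v.\tag{4}$$

Apply Lemma 2 with $L=3$ and $1/6\le r^2\le41/240$. For $m=1,2,3$ we have $r_1^2\le656/773$ and $r_2^2\le\frac23(281/240)^2$. Thus $r_1,r_2<24/25\le1-\epsilon$, and

$$\mu(h,m,r)\ge r-C\eta .$$

Now apply Lemma 1 to the matrix $Q$ and vector $x$ of Lemma 4. Only the $M^2$ left–right pairs and the $6M$ incidences contribute. Hence

$$0\le x^{\mathsf T}(G-Q)x\le2M^2\{\omega(\rho)-\rho\}+24Mr\,C\eta .$$

It follows that $\omega(\rho)/\rho\ge1-C\eta/\theta$. By Lemma 3,

$$\sqrt{(1+C\beta)nv}\ \ge\ 1-\frac{C\eta}{\theta},\qquad\beta=\frac{n\theta^2}{k^2h},\tag{5}$$

whenever $0<\theta\le\theta_0:=\min\{1/40,\ \tfrac14k\sqrt{h/n}\}$.

Taking $\theta=\theta_0$ shows that

$$\eta\ge c\theta_0\quad\text{or}\quad v\ge c/n.\tag{6}$$

Since $\theta_0^2\asymp\min\{1,K^2p/n\}$, inequalities (4) and (6) give $\mathcal E\ge c\Gamma$. Remark 1 transfers this bound to the compositional scheme.

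For squared spectral loss, the maximum risk is at least $\eta^2$. It is also at least $(d-p)v$, because $\|X\|^2\ge\|X\|_F^2/d$. Thus (6) gives the lower bound in Corollary 1(a).

For Corollary 1(b), we may assume $\mathcal E\le2d^2/n$. Then $\eta\le\eta_0:=4d/\sqrt{nq}$, and

$$\eta_0^2/\theta_0^2\le C\max\{d^2/(nq),\ p/q\}\to0 .$$

Choose $\theta=\sqrt{\eta_0\theta_0}$ in (5). Both $\beta$ and $\eta/\theta$ tend to zero, so $nv\ge1-o(1)$. Since $p/d\le p/q\to0$, inequality (4) gives $\mathcal E\ge(1-o(1))d^2/n$. ∎

### Lower bound in Theorem 2

For $q\ge2p$ we have $\Gamma=\min\{q,d^2/n\}$, so it remains to prove $\mathfrak M\ge cq/p$. Symmetrize the estimator over permutations of ecosystems and sign changes of entire ecosystems. These operations commute with $P$.

Take $k=\lfloor K/3\rfloor$ and $\theta=1/40$ in the expander example. Obtain $Q'$ from $H$ by inserting the entry $2\theta/M$ between every taxon of $\bigcup_iA_i$ and every taxon of $\bigcup_jB_j$, including the unused taxa.

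We first check that $Q'\succeq0$. Eliminate the edge taxa as before. The new term acts only on the four-dimensional space of vectors that are constant on the used taxa and on the unused taxa of each side. Off this space, the Schur complement is positive as in Lemma 4.

Put $b=2\theta(p-h)/h\le8\theta$. On the part of the space that is antisymmetric between the sides, the eigenvalues are $1$ and $1-2\theta-b>0$. On the symmetric part, the matrix in an orthonormal basis is

$$\begin{pmatrix}\theta&\sqrt{2\theta b}\\ \sqrt{2\theta b}&1+b\end{pmatrix},$$

which has determinant $\theta(1-b)>0$. Thus $Q'$ is a correlation matrix.

Let $G=E_{Q'}\hat R$. Centring removes the inserted entries, so $PQ'P=PHP$. If the block of $H$ between two different ecosystems is zero, their observed data are therefore independent. By sign symmetry, the corresponding block of $G$ is zero.

Among the $3k$ ecosystems in use, at most $11k$ blocks remain: $3k$ diagonal blocks and at most $8k$ ordered star blocks. The restriction of $x$ to any ecosystem has squared norm at most $3h$. By Lemma 4,

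$$2kh\theta\le x^{\mathsf T}(G-H)x\le33kh\max_{A,B}\|G_{AB}-H_{AB}\|_F ,$$

where the maximum is over the remaining blocks. Every ecosystem in use belongs to a star block. Hence some pair of ecosystems joined by a star block has a bias of Frobenius norm at least $2\theta/33$ on its principal submatrix.

Copy the law of that pair onto $\lfloor q/(2p)\rfloor\le K/2$ disjoint pairs, with all remaining taxa independent. This matrix has at most $q$ nonzero off-diagonal entries, at most three per row, and smallest eigenvalue at least $1-\sqrt3r>1/4$. It therefore belongs to $\mathcal R(q)$. By coherence and equivariance, every copy has the same bias. The risk is at least $\lfloor q/(2p)\rfloor(2\theta/33)^2\ge cq/p$. ∎

### Proof of Theorem 3(b)

Let $\mathcal E$ be the maximum risk of a valid $\mathcal F$-coherent estimator. Supply independent standard normal data for the ecosystems outside the cycle. Average over those data, and retain the principal submatrix on the cycle.

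The resulting estimator is valid and is coherent for consecutive pairs. Its block on $A_j$ is a function of the data from $\{A_{j-1},A_j\}$ and also of the data from $\{A_j,A_{j+1}\}$, so it depends only on $A_j$. We are thus in the ring situation and may symmetrize. With $t$ and $\eta$ as above, using a single linked pair gives

$$\mathcal E\ge2t\eta^2,\qquad\mathcal E\ge p^2v.\tag{7}$$

Take the Gaussian variables of Lemma 4 with $k=1$. Put the left vertices in $A_1$, the edges in $A_{L-1}$, and the right vertices in $A_L$.

Each left vertex makes an angle $\psi=\arccos(\sqrt3r)$ with the normalized sum of its three edges. Divide this arc into $L-2$ parts of length $\psi'=\psi/(L-2)$, and place the interior division points in $A_2,\dots,A_{L-2}$. Stars centred at different left vertices are independent, so all within-ecosystem blocks are identities. Around the ring, the blocks are:

- $L-3$ copies of $\mathsf S(h,1,\cos\psi')$;
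- one $\mathsf S(h,3,\cos\psi'/\sqrt3)$;
- one $\mathsf S(h,3,r)$;
- a flat block with $\rho=\theta/h$.

As $\theta$ ranges over $[0,1/40]$, each star parameter stays in a compact subset of the interval allowed by Lemma 2. The matching correlations required by that lemma are therefore at most $1-\epsilon_L$, for some $\epsilon_L>0$. If $\epsilon\le\epsilon_L$, every star entry consequently has bias at least $-C_L\eta$.

In a Gram representation of $G$, form the normalized sum of the used taxa in each ecosystem. By Lemma 1 these are unit vectors. Across a star block their inner product is $\sqrt m\,\mu$, and across the flat block it is $h\omega(\rho)$. Inequality (2) gives

$$h\omega(\rho)\ge\cos2\psi-C_L\eta=\theta-C_L\eta .$$

Take $\theta=\min\{1/40,\tfrac14\sqrt{h/n}\}$. By Lemma 3, either $\eta\ge c_L\theta$ or $v\ge c/n$. Since $t\asymp\min\{q,p\}$, the result follows from (7). ∎

### Upper bounds

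Write $S=n^{-1}\sum_iy_iy_i^{\mathsf T}$. We begin with a version of the usual thresholding estimator [2].

**Lemma 5.** In either scheme there is a coherent symmetric estimator $T$ with unit diagonal such that, uniformly over $\mathcal R(q)$,

$$E\|T-R\|_F^2\le Cq\min\{1,\log d/n\},\qquad\Pr(T\not\succeq0)\le C/(nd^2).$$

*Proof.* In the absolute scheme, put $\tilde S=S$. In the compositional scheme, for distinct taxa $i\in A$ and $j\in B$, let $\tilde S_{ij}$ be the median over $(i',j')\in A\times B$ of

$$S_{ij}-S_{ij'}-S_{i'j}+S_{i'j'}.$$

These quantities are observable. All but a fraction $3(\Delta+1)/p\le1/4$ of them are unbiased for $R_{ij}$. If the median errs by more than $u$, then at least a quarter of them are unbiased and err by more than $u$. Bernstein's and Markov's inequalities therefore give, in both schemes,

$$\Pr(|\tilde S_{ij}-R_{ij}|>u)\le8e^{-cn\min(u^2,u)}.$$

Let $\lambda=C_0\sqrt{\log d/n}$, with $C_0$ large. If $2\Delta\lambda>\epsilon/2$, take $T=I$. Otherwise soft-threshold the off-diagonal entries of $\tilde S$ at $\lambda$. With $e_{ij}=(|\tilde S_{ij}-R_{ij}|-\lambda)_+$ and $e_{ii}=0$, for $i\ne j$ we have

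$$|T_{ij}-R_{ij}|\le2\lambda\,\mathbf1\{R_{ij}\ne0\}+e_{ij}.$$

Integrating the tail bound gives $Ee_{ij}^2\le C/(nd^4)$, which proves the risk bound. Moreover, $\|T-R\|\le\epsilon/2+\|e\|_F$. Since $R\succeq\epsilon I$, Markov's inequality proves the probability bound. ∎

**Proof of Theorem 3(a).** We construct a map $T\mapsto\hat R$ into the correlation matrices that fixes every positive semidefinite $T$, and for which $\hat R_{FF}$ depends only on $T_{FF}$ for each $F\in\mathcal F$. This suffices by Lemma 5, because the loss never exceeds $4d^2$.

We use induction on the number of ecosystems. By the theorem of Brouwer and Kolen [17], a family without a cycle has a *nest point*: an ecosystem $A$ such that the members containing $A$ form a chain under inclusion. The family $\{F\setminus\{A\}:F\in\mathcal F\}$ has no cycle, so induction defines $\hat R$ away from $A$.

List the members containing $A$, adding the two endpoints if necessary, as

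$$\{A\}=F_0\subset F_1\subset\dots\subset F_N=\{\text{all ecosystems}\}.$$

Set $\hat R_{AA}=T_{AA}$ if this block is positive semidefinite, and $\hat R_{AA}=I$ otherwise.

At step $j$, put $U=F_{j-1}\setminus\{A\}$ and $V=F_j\setminus F_{j-1}$. Only the block $(A,V)$ is missing on $F_j$. Use $T_{AV}$ if the result is positive semidefinite. Otherwise use $\hat R_{AU}\hat R_{UU}^{+}\hat R_{UV}$, where $+$ denotes the pseudoinverse and an empty product is zero. This choice is valid, since it is the covariance obtained by making Gaussian vectors on $A$ and $V$ conditionally independent given $U$. Step $j$ depends only on $T_{F_jF_j}$, as required. ∎

**Proof of the upper bounds in Theorems 1 and 2 and Corollary 1.** We first record a normalization. Suppose $X$ is coherent and $X+\gamma I\succeq0$ always, for a fixed $\gamma\ge0$. Put $\Lambda_i=\max\{1,X_{ii}+\gamma\}$, and define

$$\hat R_{ii}=1,\qquad\hat R_{ij}=X_{ij}/\sqrt{\Lambda_i\Lambda_j}\quad(i\ne j).$$

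This estimator is valid and coherent. For $i\ne j$,

$$|\hat R_{ij}-R_{ij}|\le|X_{ij}-R_{ij}|+|R_{ij}|\,(\gamma+|X_{ii}-1|+|X_{jj}-1|).$$

Consequently,

$$\|\hat R-R\|_F\le\|X-R\|_F+2\sqrt\Delta\,\|\operatorname{diag}(X-R)\|_F+\gamma\sqrt q.\tag{8}$$

For any matrix $Y$, write $Y^*=I+P(Y-I)P$. Then $S^*=PSP+I-P$ is observable, coherent and positive semidefinite. The quantity $b_0=\|R^*-R\|_F^2$ is zero in the absolute scheme. In the compositional scheme, the Cauchy–Schwarz inequality in each row gives

$$b_0\le2\|(R-I)(I-P)\|_F^2\le2\Delta q/p .$$

We give one estimator for each term of (1).

*First estimator.* The identity has risk at most $q$.

*Second estimator.* Normalize $X=S^*$ with $\gamma=0$. We have

$$E\|S-R\|_F^2=(d^2+\|R\|_F^2)/n\le(d^2+2d)/n,$$

so (8) bounds the risk by $C(d^2/n+b_0)$.

*Third estimator.* This is needed only when $K^2p\le n$. Put $\delta=C_1\sqrt{p/n}$. For each $A,B$, let $X_{AB}$ be the Frobenius projection of $T^*_{AB}$ onto the convex set

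$$\{Y:\|Y-S^*_{AB}\|\le\delta\}.$$

Then $X$ is symmetric and coherent, and $\|X-S^*\|\le K\delta$ on every data set. We may therefore normalize with $\gamma=K\delta$. Since projections are nonexpansive,

$$\|X_{AB}-R^*_{AB}\|_F\le\|T_{AB}-R_{AB}\|_F+\sqrt p\,(\|S_{AB}-R_{AB}\|-\delta)_+ .$$

We have $\|R\|\le\Delta+1$. The Gaussian covariance bound [19, Theorem 4.6.1] thus gives

$$\|S_{AB}-R_{AB}\|\le C\Big\{\sqrt{(p+u)/n}+(p+u)/n\Big\}$$

with probability at least $1-2e^{-u}$. For $C_1$ large, it follows that $E(\|S_{AB}-R_{AB}\|-\delta)_+^2\le C/n$. Summing over blocks and using (8) and Lemma 5, the risk is at most

$$C\Big(\frac{q\log d}{n}+\frac{K^2p}{n}+qK^2\delta^2+b_0\Big)\le C\Big(\frac{qK^2p}{n}+b_0\Big).$$

Choosing the estimator for the smallest term of (1) gives risk at most $C(\Gamma+b_0)$. If $n\le Kp^2$, then $q/p\le\Gamma$, because $q\le Kp$. This completes Theorems 1 and 2.

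Finally, consider the second estimator in the absolute scheme. Since $E\|\operatorname{diag}(S-R)\|_F^2=2d/n$, inequality (8) bounds its risk by $(1+o(1))d^2/n$ as $d\to\infty$. This completes Corollary 1(b).

The same estimator satisfies $\|\hat R-R\|\le(2+2\Delta)\|S-R\|$. By the covariance bound in dimension $d$, its squared spectral risk is at most $Cd/n$ when $d\le n$. For $d>n$, the identity has squared spectral loss at most $\Delta^2$. This completes Corollary 1(a). ∎
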